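# A Short Proof of the Cost Bound for Risk-Aware Control with Quasi-Cone-Bounded Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Chapman recently bounded the finite-horizon, variance-penalized quadratic cost of an explicit affine controller. Their systems are fully observed, have quasi-cone-bounded nonlinearities, and are driven by independent, zero-mean, square-integrable multiplicative and additive noise. We give a short, self-contained proof of their theorem with the same hypotheses, gains, and bound. A telescoping sum evaluates the cost exactly, and the difference between the bound and the cost is a sum of visibly nonnegative terms. The argument requires no cost-to-go variables and no minimization.

**Key words:** Stochastic control; Risk-aware control; Guaranteed cost; Completion of squares.

## 1 Introduction

A controller for a noisy system can have a small mean cost and still let the state fluctuate widely. Risk-aware control responds by including a measure of such fluctuations in the design problem. For linear dynamics, several choices lead to Riccati-type formulas. These include an exponential cost [10], a constraint on predictive variance [8], and a penalty on the conditional covariance of the next state [3]. This article concerns the last choice.

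For nonlinear or uncertain dynamics, explicit optimal controllers are rare. One may instead seek an explicit controller with a guaranteed cost, an idea that goes back to Chang and Peng [2]. Scherzinger and Kwong [7] treated risk-neutral problems in which the nonlinearity stays inside a cone around a linear model. Patel and Chapman [5], building on the thesis [4], enlarged this class to *quasi-cone-bounded* nonlinearities and added a covariance penalty like that of [3]. Their main result [5, Thm. 10] computes an affine controller and an upper bound on its cost from one backward recursion.

The proof in [5] is the only proof of that theorem known to us. It bounds conditional cost-to-go random variables almost everywhere by backward induction, and it rests on eight auxiliary statements. Three of them compute conditional moments of the state, rewrite the risk term, and majorize a quadratic function of the nonlinearity [5, Lemma 7, Prop. 8, Lemma 9]. The other five are background facts [5, Lemmas 12–16].

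Linear-quadratic theory offers a more direct method: complete a square at each stage and sum over time [1, Ch. 8]. Related uses of quadratic functions appear in robust control [6] and in performance bounds from Bellman inequalities [9]. We apply this classical method to the nonlinear, risk-aware problem.

**Contribution.** We give a proof of [5, Thm. 10] with the following features:

- (a) *Full strength:* the hypotheses, controller, and bound are unchanged.
- (b) *Two steps:* we evaluate the cost exactly (Proposition 4) and then check the sign of one remainder (Theorem 5).
- (c) *Elementary tools:* we use only expansion of squares and basic properties of independence and conditional expectation.

The recursion and the quadratic majorant behind it are due to [5], which adapts bounds from [7]. Our contribution is the shorter verification and the exact formula for the gap between cost and bound. We also record two immediate consequences of that formula (Corollaries 6 and 7).

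**Organization.** Section 2 sets up the problem, and Section 3 states the quasi-cone condition and the recursion. Sections 4 and 5 contain the whole proof. Section 6 gives an example, and Section 7 concludes.

**Notation.** For a symmetric matrix $N$, the relations $N\succeq0$ and $N\succ0$ mean positive semidefinite and positive definite, and $\|z\|_N^2\triangleq z^\top Nz$. Without a subscript, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. We stack a state and a control as $\xi=(x,u)$, and likewise $\xi_t=(x_t,u_t)$. Equalities between random variables hold almost everywhere.

## 2 Model and Problem

Let $\mathbb T\triangleq\{0,\dots,T-1\}$. The state $x_t\in\mathbb R^n$ and control $u_t\in\mathbb R^m$ obey

$$
x_{t+1}=f_t(\xi_t)+d_t(\xi_t),\qquad d_t(\xi)\triangleq\tilde M_t\xi+v_t,\qquad t\in\mathbb T. \tag{1}
$$

Here $f_t$ is Borel measurable, $\tilde M_t=[\tilde A_t\;\tilde B_t]$ is a random matrix, and $v_t$ is a random vector. Let $w_t$ collect the entries of $\tilde M_t$ and $v_t$, and let $\mathcal F_t\triangleq\sigma(x_0,u_0,\dots,u_{t-1},x_t)$. A controller $\mathbf u=(u_0,\dots,u_{T-1})$ is *admissible* if each $u_t$ is square-integrable and $\mathcal F_t$-measurable.

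**Assumption 1** (Noise). The vectors $x_0,w_0,\dots,w_{T-1}$ are independent and square-integrable. Each $w_t$ has mean zero, and $v_t$ is independent of $\tilde M_t$.

**Assumption 2** (Growth). There is a constant $L$ such that $\|f_t(\xi)\|\le L(1+\|\xi\|)$ for all $t$ and $\xi$.

Write $\Sigma_t\triangleq\mathbb E(v_tv_t^\top)$. The objective, to be minimized over admissible controllers, is

$$
\mathcal J_{\mathbf u}\triangleq\mathbb E\Big(\|x_T\|_{Q_T}^2+\sum_{t\in\mathbb T}\big(c_t(\xi_t)+\varrho_t\big)\Big),\qquad
\varrho_t\triangleq\operatorname{tr}\big(Z_t\operatorname{cov}(x_{t+1}\,|\,\mathcal F_t)\big). \tag{2}
$$

The stage cost $c_t(\xi)\triangleq x^\top Q_tx+2x^\top S_tu+u^\top R_tu$ is a positive semidefinite quadratic form with $R_t\succ0$. Also, $Q_T\succeq0$ and $Z_t\succeq0$. Let $\mathcal J^*$ denote the infimum of $\mathcal J_{\mathbf u}$.

## 3 Quasi-Cone Bounds and the Recursion

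For each $t\in\mathbb T$, fix parameters $f_t^0\in\mathbb R^n$, $A_t\in\mathbb R^{n\times n}$, $B_t\in\mathbb R^{n\times m}$, $\Delta_t\succeq0$, and $\delta_t\ge0$. They define a nominal model and its error:

$$
y_t(\xi)\triangleq f_t^0+A_tx+B_tu,\qquad e_t(\xi)\triangleq f_t(\xi)-y_t(\xi).
$$

**Assumption 3** (Quasi-cone bound [5]). For all $t$ and $\xi$, we have $f_t^0=f_t(0)$ and

$$
\|e_t(\xi)\|^2\le\|\xi\|_{\Delta_t}^2+\delta_t. \tag{3}
$$

Assumption 3 implies Assumption 2 by the triangle inequality.

We now recall the recursion of [5, Thm. 10]. Choose $\alpha_t,\beta_t>0$, and let $\varphi$ be either $\operatorname{tr}(\cdot)$ or $\|\cdot\|$. Start from $P_T\triangleq Q_T$, $q_T\triangleq0$, and $r_T\triangleq0$. For $t=T-1,\dots,0$, put

$$
\begin{gathered}
\lambda_t\triangleq(1+\alpha_t^{-1})\varphi(P_{t+1})+\beta_t^{-1},\qquad
[\hat A_t\;\hat B_t]\triangleq(1+\alpha_t)^{1/2}[A_t\;B_t],\\
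\begin{bmatrix}\hat Q_t&\hat S_t\\ \hat S_t^\top&\hat R_t\end{bmatrix}\triangleq
\begin{bmatrix}Q_t&S_t\\ S_t^\top&R_t\end{bmatrix}
+\mathbb E\big(\tilde M_t^\top(P_{t+1}+Z_t)\tilde M_t\big)+\lambda_t\Delta_t,\\
\hat f_t^0\triangleq(1+\alpha_t)P_{t+1}f_t^0+q_{t+1},\qquad
G_t\triangleq\hat R_t+\hat B_t^\top P_{t+1}\hat B_t,
\end{gathered} \tag{4}
$$

and then

$$
\begin{aligned}
K_t&\triangleq-G_t^{-1}(\hat S_t+\hat A_t^\top P_{t+1}\hat B_t)^\top,\\
\ell_t&\triangleq-G_t^{-1}B_t^\top\hat f_t^0,\\
P_t&\triangleq\hat Q_t+\hat A_t^\top P_{t+1}\hat A_t-K_t^\top G_tK_t,\\
q_t&\triangleq(A_t+B_tK_t)^\top\hat f_t^0,\\
r_t&\triangleq r_{t+1}+\operatorname{tr}((P_{t+1}+Z_t)\Sigma_t)+\beta_t\|q_{t+1}\|^2+2q_{t+1}^\top f_t^0\\
&\qquad+(1+\alpha_t)\|f_t^0\|_{P_{t+1}}^2+\lambda_t\delta_t-\|\ell_t\|_{G_t}^2.
\end{aligned} \tag{5}
$$

Let $\hat{\mathbf u}$ be the controller given by the feedback law $u_t=K_tx_t+\ell_t$.

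## 4 Exact Form of the Risk-Aware Objective

We first evaluate the cost without using (3). Define $W_t(x)\triangleq x^\top P_tx+2q_t^\top x+r_t$ and

$$
\begin{aligned}
U_t(\xi)&\triangleq W_{t+1}(y_t(\xi))+\alpha_t\|y_t(\xi)\|_{P_{t+1}}^2+\beta_t\|q_{t+1}\|^2+\lambda_t\big(\|\xi\|_{\Delta_t}^2+\delta_t\big),\\
s_t(\xi)&\triangleq U_t(\xi)-W_{t+1}(f_t(\xi)).
\end{aligned} \tag{6}
$$

The quadratic $U_t$ is what the recursion uses in place of $W_{t+1}\circ f_t$, and $s_t$ is the error in that substitution.

In the proofs, $P$ and $q$ stand for $P_{t+1}$ and $q_{t+1}$. Every other omitted time subscript is $t$.

**Proposition 4.** *Let Assumptions 1 and 2 hold. For any parameters as in Section 3, the recursion (4)–(5) is well defined, with $P_t\succeq0$ and $G_t\succ0$, and $\hat{\mathbf u}$ is admissible. Every admissible $\mathbf u$ satisfies*

$$
\mathcal J_{\mathbf u}=\mathbb E\,W_0(x_0)+\sum_{t\in\mathbb T}\mathbb E\Big(\|u_t-K_tx_t-\ell_t\|_{G_t}^2-s_t(\xi_t)\Big). \tag{7}
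$$

*Proof. Part 1 (algebra):* Suppose that $P\succeq0$, as is true for $t=T-1$. Then $G\succeq R\succ0$, so (5) is defined. For deterministic $\xi$, let

$$
\nu(\xi)\triangleq\mathbb E\|d(\xi)\|_{P+Z}^2=\xi^\top\mathbb E\big(\tilde M^\top(P+Z)\tilde M\big)\xi+\operatorname{tr}((P+Z)\Sigma).
$$

There is no cross term because $\tilde M$ and $v$ are independent and zero-mean. We claim that

$$
c(\xi)+\nu(\xi)+U(\xi)=W_t(x)+\|u-Kx-\ell\|_G^2. \tag{8}
$$

By (4) and the definition of $r_t$, the left side, sorted by degree, is

$$
x^\top\hat Qx+2x^\top\hat Su+u^\top\hat Ru+\|\hat Ax+\hat Bu\|_P^2
\;+\;2(Ax+Bu)^\top\hat f^0\;+\;r_t+\|\ell\|_G^2 .
$$

The right side has the same coefficients, since $G=\hat R+\hat B^\top P\hat B$ and (5) gives

$$
\begin{aligned}
-K^\top G&=\hat S+\hat A^\top P\hat B, & -G\ell&=B^\top\hat f^0,\\
P_t+K^\top GK&=\hat Q+\hat A^\top P\hat A, & q_t+K^\top G\ell&=A^\top\hat f^0.
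\end{aligned}
$$

This proves (8). Its left side is convex in $\xi$, so setting $u=Kx+\ell$ shows that $W_t$ is convex. Thus $P_t\succeq0$, and the argument repeats down to $t=0$.

*Part 2 (expectations):* Let $\mathbf u$ be admissible or equal to $\hat{\mathbf u}$. By (1), the history at time $t$ is a measurable function of $(x_0,w_0,\dots,w_{t-1})$. Hence $w_t$ is independent of $\mathcal F_t$.

If $x_t$ is square-integrable, then so is $\xi_t$. So are $f\triangleq f_t(\xi_t)$, by Assumption 2, and $d\triangleq d_t(\xi_t)$, by independence, and therefore so is $x_{t+1}=f+d$. It follows that $\hat{\mathbf u}$ is admissible and that all terms below are integrable.

By independence, conditioning on $\mathcal F_t$ amounts to averaging over $w_t$ with $\xi_t$ held fixed. In particular, $\mathbb E(d\,|\,\mathcal F_t)=0$. Thus $d=x_{t+1}-\mathbb E(x_{t+1}\,|\,\mathcal F_t)$, which gives $\varrho_t=\mathbb E(\|d\|_Z^2\,|\,\mathcal F_t)$. Also, the middle term of

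$$
W_{t+1}(x_{t+1})=W_{t+1}(f)+2(Pf+q)^\top d+\|d\|_P^2
$$

has conditional mean zero. Consequently,

$$
\varrho_t+\mathbb E\big(W_{t+1}(x_{t+1})\,|\,\mathcal F_t\big)=\nu(\xi_t)+W_{t+1}(f)=\nu(\xi_t)+U(\xi_t)-s(\xi_t).
$$

Add $c(\xi_t)$, apply (8), and take expectations:

$$
\mathbb E\big(c(\xi_t)+\varrho_t\big)=\mathbb E\,W_t(x_t)-\mathbb E\,W_{t+1}(x_{t+1})+\mathbb E\big(\|u_t-Kx_t-\ell\|_G^2-s(\xi_t)\big).
$$

Summing over $t$ gives (7), because $W_T(x)=\|x\|_{Q_T}^2$. ∎

## 5 Cost Bound for the Suboptimal Controller

Under $\hat{\mathbf u}$, the squared term in (7) vanishes. The theorem of Patel and Chapman therefore reduces to checking the sign of $s_t$.

**Theorem 5** ([5, Thm. 10]). *Let Assumptions 1 and 3 hold, let $\alpha_t,\beta_t>0$ for each $t\in\mathbb T$, and let $\varphi$ be $\operatorname{tr}(\cdot)$ or $\|\cdot\|$. Then $\hat{\mathbf u}$ is well defined and admissible, and*

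$$
\mathcal J^*\le\mathcal J_{\hat{\mathbf u}}\le\mathbb E(x_0^\top P_0x_0)+2\,\mathbb E(x_0)^\top q_0+r_0. \tag{9}
$$

*Proof.* Assumption 2 holds, so Proposition 4 shows that $\hat{\mathbf u}$ is admissible and

$$
\mathcal J_{\hat{\mathbf u}}=\mathbb E\,W_0(x_0)-\sum_{t\in\mathbb T}\mathbb E\,s_t(\xi_t).
$$

Write $y=y_t(\xi)$ and $e=e_t(\xi)$. Since $W_{t+1}(y+e)=W_{t+1}(y)+2e^\top(Py+q)+\|e\|_P^2$, completing squares in (6) and using the definition of $\lambda$ gives

$$
\begin{aligned}
s_t(\xi)={}&\alpha^{-1}\|e-\alpha y\|_P^2+\beta^{-1}\|e-\beta q\|^2\\
&+(1+\alpha^{-1})\big(\varphi(P)\|e\|^2-\|e\|_P^2\big)+\lambda\big(\|\xi\|_\Delta^2+\delta-\|e\|^2\big).
\end{aligned} \tag{10}
$$

The first three terms are nonnegative because $0\preceq P\preceq\varphi(P)I$. The fourth is nonnegative by (3). ∎

The first two terms of (10) are the squares underlying the two Peter–Paul estimates in [5, Lemma 9], so this ingredient is common to both proofs. The savings come from three other places:

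- The noise enters as one centered vector $d$. This handles the risk term and the next-stage value together, with no six-term moment expansion or separate reformulation of the objective.
- The gains are already given, so comparing coefficients in (8) replaces the minimization lemma.
- The real numbers $\mathbb E\,W_t(x_t)$ telescope. This replaces the cost-to-go random variables and their almost-everywhere induction.

Because the terms are summed before any inequality is applied, (3) is needed only on average. The resulting condition resembles the summed or integrated quadratic constraints of robust control [6].

**Corollary 6.** *Let Assumptions 1 and 2 hold. If the trajectory under $\hat{\mathbf u}$ satisfies*

$$
\sum_{t\in\mathbb T}\lambda_t\,\mathbb E\|e_t(\xi_t)\|^2\le\sum_{t\in\mathbb T}\lambda_t\big(\mathbb E\|\xi_t\|_{\Delta_t}^2+\delta_t\big),
$$

*then (9) holds.*

*Proof.* The identity (10) and the signs of its first three terms do not depend on (3). By hypothesis, the expectations of the fourth terms have a nonnegative sum. Apply (7). ∎

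The same formula recovers the linear optimality result [5, Lemma 11], a variant of the result of [3], without dynamic programming.

**Corollary 7.** *Let Assumption 1 hold, and let $f_t(\xi)=\hat A_tx+\hat B_tu$ for each $t$. Run the recursion with $f_t^0=0$, $\Delta_t=0$, and $\delta_t=0$. Then the feedback $u_t=K_tx_t$ is optimal, and $\mathcal J^*=\mathbb E(x_0^\top P_0x_0)+r_0$.*

*Proof.* Here $q_t=0$ and $\ell_t=0$ for every $t$. Hence

$$
U_t(\xi)=(1+\alpha_t)\|A_tx+B_tu\|_{P_{t+1}}^2+r_{t+1}=W_{t+1}(f_t(\xi)),
$$

so $s_t=0$. The sum in (7) is then nonnegative, and it vanishes when $u_t=K_tx_t$ for every $t$. ∎

## 6 Numerical Example

The gap formula can be checked by hand in a scalar case. Take $n=m=T=1$, $x_0=3$, and

$$
x_1=x_0+u_0+\operatorname{sgn}(x_0)+\tilde A_0x_0,
$$

where $\tilde A_0$ has mean zero and variance $1/2$. Assumption 3 holds with $A_0=B_0=\delta_0=1$ and $f_0^0=\Delta_0=0$. Choose $Q_0=S_0=0$ and $R_0=Q_1=Z_0=\alpha_0=1$.

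The recursion gives $K_0=-2/3$, $\ell_0=q_0=0$, $P_0=5/3$, and $r_0=2+\beta_0^{-1}$. The upper bound in (9) is therefore $17+\beta_0^{-1}$.

Directly, $u_0=-2$ and $x_1=2+3\tilde A_0$, so

$$
\mathcal J_{\hat{\mathbf u}}=u_0^2+\varrho_0+\mathbb E(x_1^2)=4+\tfrac92+\tfrac{17}2=17.
$$

Along this trajectory $y=e=1$ and $q=0$. Only the second term of (10) is nonzero, and it equals the observed gap $\beta_0^{-1}$.

## 7 Conclusion

The cost bound of [5] follows from one telescoped identity and a remainder with four nonnegative terms. These terms also separate the sources of conservatism: the choices of $\alpha_t$ and $\beta_t$, the replacement of $P_{t+1}$ by $\varphi(P_{t+1})I$, and the slack in the quasi-cone bound. Whether they lead to a useful rule for tuning $\alpha_t$ and $\beta_t$ is left for future work.
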